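# Detecting dependence over a continuum of frequencies: a Gumbel law for the largest eigenvalue of transformed data

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependence among $p$ random variables can be tested through the spectrum of the sample covariance matrix of the transformed observations $e^{itX}$. The existing theory fixes the frequency $t$ in advance. We find the null distribution of the largest eigenvalue when it is maximized over $t$.

We assume that the variables are i.i.d. and satisfy Cramér's condition, that $p/n\to c\in(0,\infty)$, and that the frequencies stay away from zero. With no assumption on the tails, the largest eigenvalues at polynomially many sufficiently separated frequencies behave jointly as independent complex Tracy–Widom variables. If the symmetrized law lies in an $\alpha$-stable domain of attraction, $0<\alpha\le2$, the maximum over a frequency interval of at most polynomial length has a Gumbel limit with explicit constants. On a fixed interval it lies about $(\log n/(4\alpha))^{2/3}$ Tracy–Widom units above the spectral edge. Thus the tail index, which does not affect the limit at any fixed frequency, determines the cost of searching. The constants can be estimated from the data, which gives a test of asymptotically exact size without knowledge of $\alpha$.

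**Keywords:** Airy process; Extreme values; Heavy tails; Independence test; Pickands constant; Random matrices; Tracy–Widom law.

## 1 Introduction

Deciding from $n$ joint observations whether $p$ random variables are independent is a basic task of multivariate analysis. When $p$ is comparable to $n$, many tests use the eigenvalues of a sample covariance matrix. Johnstone (2001) studied the largest eigenvalue, and Bai et al. (2009) used linear spectral statistics. Such tests need moments and are built on linear correlation.

Bao, Pan, Yang and Zhou proposed to replace each observation $X$ by $e^{itX}$. The new variables are bounded, and their correlations respond to nonlinear dependence. These authors proved a central limit theorem for linear spectral statistics at one fixed $t$, and suggested a range for $t$ on the basis of simulations. However, dependence may be visible at one frequency and absent at another, and the useful frequency is unknown. The classical remedy is to maximize the statistic over the unknown parameter, as in Davies (1977) and Bierens (1990). This requires the null distribution of the maximum.

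We obtain that distribution for the largest eigenvalue, for i.i.d. data satisfying Cramér's condition and a regular variation condition, on frequency intervals bounded away from zero. It does not follow from a functional limit theorem. The largest eigenvalue decorrelates over frequency distances of order $n^{-1/(3\alpha)}$, where $\alpha$ is the tail index. Its maximum is therefore created by polynomially many events of polynomially small probability, and these must be computed with relative error tending to zero.

The closest earlier work concerns other families of random matrices. Sodin (2015) obtained the edge limit of time-dependent Wigner matrices at finitely many times. Bordenave, Lugosi and Zhivotovskiy (2020) and Bao et al. (2025a) found decorrelation scales at the edge. Paquette and Zeitouni (2017) and Bao et al. (2025b) determined the leading-order growth of the running maximum in the minor process, and Basu and Bhattacharjee (2024) did so for the Airy processes. Loubaton and Rosuel (2021) controlled linear spectral statistics uniformly over the Fourier frequencies of Gaussian time series. Ma, Fan and Misiakiewicz (2026) proved edge universality for a single covariance matrix of nonlinear data. To our knowledge, no limit distribution was known for the maximum of the largest eigenvalue along a continuous non-Gaussian family of this kind.

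The proof has two parts. The first reduces the family to independent blocks of circular Gaussian matrices. It combines the soft maximum used by Chernozhukov, Chetverikov and Kato (2013), the edge comparison of Erdős, Yau and Yin (2012), and the interpolation of Knowles and Yin (2017). As in Bao et al. (2025a), decorrelation comes from an estimate for products of two resolvents. The second part adapts the double sum method of Pickands (1969). Its main new step, Lemma 3, finds the local motion of an exceptionally large eigenvalue from Bochner's identity, without any Markov property.

Section 2 gives the notation and assumptions. Section 3 states the limit theorems and Section 4 the resulting test. Section 5 concludes, and the Appendix contains the proofs.

## 2 Preliminary

Let $\mathbf x_k=(X_{1k},\dots,X_{pk})'$, $k=1,\dots,n$, be i.i.d. vectors whose components all have the law of a real random variable $X$. The null hypothesis $H_0$ is that the components are independent. Put

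$$\mu(t)=Ee^{itX},\qquad \sigma^2(t)=1-|\mu(t)|^2,\qquad Z_t=\frac{e^{itX}-\mu(t)}{\sigma(t)},$$

$$\rho(s,t)=EZ_s\bar Z_t,\qquad \Phi(s,t)=EZ_sZ_t=\frac{\mu(s+t)-\mu(s)\mu(t)}{\sigma(s)\sigma(t)}.$$

Let $\mathbf Z_t$ be the $p\times n$ matrix with entries $(e^{itX_{jk}}-\mu(t))/\sigma(t)$. A hat means that $\mu$ is replaced by $\hat\mu(t)=(np)^{-1}\sum_{j,k}e^{itX_{jk}}$. For a $p\times n$ matrix $\mathbf A$ with operator norm $\|\mathbf A\|$, set

$$T(\mathbf A)=\frac{\|\mathbf A\|-\sqrt n-\sqrt p}{\tau_n},\qquad \tau_n=\tfrac12\big(n^{-1/2}+p^{-1/2}\big)^{1/3}.$$

Our statistic at frequency $t$ is $T_n(t)=T(\hat{\mathbf Z}_t)$. It is an increasing function of the largest eigenvalue of $n^{-1}\hat{\mathbf Z}_t\hat{\mathbf Z}_t^*$. We use the following conditions.

(**a**) $c_n=p/n\to c\in(0,\infty)$.

(**b**) $\limsup_{|t|\to\infty}|\mu(t)|<1$.

(**c**) $\sigma^2$ is regularly varying at zero with index $\alpha\in(0,2]$.

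Cramér's condition (**b**) holds whenever $X$ has a density. Condition (**c**) says that the difference of two independent copies of $X$ is in an $\alpha$-stable domain of attraction. It holds with $\alpha=2$ if the variance is finite. The normal, lognormal, Weibull, Cauchy, Pareto and Burr laws satisfy both conditions.

Define

$$h(v)=\inf\{x>0:\sigma^2(x)\ge v\},\qquad \kappa(t)=\frac{1-R^2(t)}{\sigma^2(t)},$$

where $R(t)=|\mathrm{Corr}(X,e^{itX})|$ if $EX^2<\infty$ and $R(t)=0$ otherwise. For small $v$ we have $\sigma^2(h(v))=v$. Under (**c**), $h$ is regularly varying with index $1/\alpha$.

Let $F_2$ be the complex Tracy–Widom distribution function. As $u\to\infty$,

$$1-F_2(u)\sim\int_u^\infty(y-u)\mathrm{Ai}^2(y)\,dy\sim q(u):=\frac{e^{-\frac43u^{3/2}}}{16\pi u^{3/2}}.\tag{2.1}$$

Finally, let $Y(s)=\sqrt2B(s)-|s|^\alpha$, where $B$ is a fractional Brownian motion with variance $|s|^\alpha$. The Pickands constant and its discrete version are

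$$\mathcal H_\alpha=\lim_{S\to\infty}\frac1SE\max_{[0,S]}e^{Y},\qquad \mathcal H_\alpha^{d}=\lim_{S\to\infty}\frac1SE\max_{d\mathbb Z\cap[0,S)}e^{Y}.$$

It is known that $\mathcal H^d_\alpha\to\mathcal H_\alpha\in(0,\infty)$ as $d\to0$, that $\mathcal H_1=1$ and $\mathcal H_2=\pi^{-1/2}$, and that $\mathcal H_\alpha$ is continuous in $\alpha$. See Pickands (1969), Dębicki (2006) and Dieker and Yakir (2014).

## 3 Main Results

Throughout, $a>0$ and $K>0$ are fixed. The first theorem needs no condition on the tails.

**Theorem 1.** *Assume $H_0$, (**a**) and (**b**), and fix $\delta>0$. Let $m\le n^K$ and $t_1,\dots,t_m\ge a$, possibly depending on $n$, satisfy $\sigma^2(t_i-t_j)\ge n^{-1/3+\delta}$ for $i\ne j$. Then*

$$\sup_{u_1,\dots,u_m}\Big|P\big(T_n(t_i)\le u_i\text{ for all }i\big)-\prod_{i=1}^mF_2(u_i)\Big|\to0.$$

*On the other hand, if $s_n,t_n\ge a$ and $\sigma^2(s_n-t_n)=o(n^{-1/3})$, then $T_n(s_n)-T_n(t_n)\to0$ in probability.*

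**Remark 1.** Since $\sigma^2(x)\gtrsim\min(x^2,1)$, a spacing of $n^{-1/6+\delta}$ is always enough. The parameter $|\Phi(t,t)|$, which enters the central limit theorem of Bao, Pan, Yang and Zhou, disappears at the edge.

Our main result concerns the full scan

$$M_n=\max_{a\le t\le b_n}T_n(t),\qquad b_0\le b_n\le n^K,$$

where $b_0>a$ is fixed.

**Theorem 2.** *Assume $H_0$ and (**a**)–(**c**). Put*

$$v_n=\Big(\frac{\log n}{4\alpha}+\frac34\log b_n\Big)^{2/3},\qquad \Lambda_n=\frac{\mathcal H_\alpha}{16\pi v_n^{3/2}\,h(\tau_n^2/v_n)}\int_a^{b_n}\kappa(t)^{1/\alpha}dt.\tag{3.1}$$

*Then, for every real $y$,*

$$P\Big(\tfrac43(M_n)_+^{3/2}-\log\Lambda_n\le y\Big)\to\exp(-e^{-y}).$$

*In particular $M_n/v_n\to1$ in probability. If $b_n=b$ is fixed, any maximizing frequency converges in distribution to the law on $[a,b]$ with density proportional to $\kappa^{1/\alpha}$.*

**Remark 2.** Let $b_n=b$. If the variance is finite, then

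$$\Lambda_n\sim\frac{\int_a^b\sqrt{\kappa(t)\mathrm{Var}X}\,dt}{16\pi^{3/2}\,\tau_n\,(\frac18\log n)^{2/3}}.$$

For standard Cauchy data,

$$\Lambda_n\sim\frac{1}{16\pi\,\tau_n^2\,(\frac14\log n)^{1/3}}\log\frac{e^{2b}-1}{e^{2a}-1}.$$

In both cases, an uncorrected Tracy–Widom test at the most favourable frequency has size tending to one.

For Cauchy-type data we can also identify the transition between the two regimes of Theorem 1.

**Theorem 3.** *Assume $H_0$ and (**a**)–(**c**), with $X$ symmetric and $\alpha=1$. For fixed $t>0$, the finite-dimensional distributions of $s\mapsto T_n\big(t+4s\,\sigma^2(t)h(\tau_n^2)\big)$ converge to those of the stationary Airy$_2$ process.*

## 4 Size and Power

The constant $\Lambda_n$ can be estimated from $\hat\mu$. With $\hat h_0=\hat h(\tau_n^2)$, put

$$\hat\alpha=\log_2\frac{\hat\sigma^2(2\hat h_0)}{\tau_n^2},\qquad \hat\kappa(t)=\frac{1-|\hat\Phi(\hat h_0,t)|^2}{\hat\sigma^2(t)}.$$

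Define $\hat\Lambda_n$ by (3.1) with $\hat\alpha,\hat h,\hat\kappa$ in place of $\alpha,h,\kappa$. At level $\gamma_0\in(0,1)$, reject $H_0$ when

$$\tfrac43(M_n)_+^{3/2}>\log\hat\Lambda_n-\log\log\frac1{1-\gamma_0}.\tag{4.1}$$

**Theorem 4.** *Assume (**a**)–(**c**). Whether or not $H_0$ holds, $\hat\Lambda_n/\Lambda_n\to1$ in probability. The size of (4.1) tends to $\gamma_0$. Its power tends to one in each of the following cases.*

1. *For some $\eta>0$ and some $t_n\in[a,b_n]$, $P(T_n(t_n)\ge(1+\eta)v_n)\to1$.*
2. *For some fixed $t\in[a,b_0]$, the empirical spectral distribution of $n^{-1}\mathbf Z_t\mathbf Z_t^*$ converges in probability to the generalized Marčenko–Pastur law of a compactly supported population spectrum $\Pi\neq\delta_1$ with mean one.*

**Remark 3.** Case 2 is the situation of Bai and Zhou (2008) that motivated the transformation. The test need not know the frequency at which it occurs.

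**Remark 4.** We do not claim power against every alternative. If $X_j=\varepsilon_j-\theta\varepsilon_{j-1}$ with $\theta>0$ and i.i.d. Cauchy $\varepsilon_j$, then the variables $e^{itX_j}$ are uncorrelated for every $t$.

## 5 Conclusion

Under (**a**)–(**c**), the frequency can be chosen by the data at a known cost. On the scale of the covariance eigenvalues, the rejection threshold moves by order $n^{-2/3}(\log n)^{2/3}$, with a constant governed by the tail index. Our results require identical marginals and do not cover frequencies tending to zero. We have not studied finite-sample accuracy, and extreme value approximations may converge slowly.

## References

Bai, Z. D., Jiang, D., Yao, J. F. and Zheng, S. (2009). Corrections to LRT on large-dimensional covariance matrix by RMT. *Ann. Statist.* **37**.

Bai, Z. D. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* **18**.

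Bao, Z., Cipolloni, G., Erdős, L., Henheik, J. and Kolupaiev, O. (2025a). Decorrelation transition in the Wigner minor process. Preprint.

Bao, Z., Cipolloni, G., Erdős, L., Henheik, J. and Kolupaiev, O. (2025b). Law of fractional logarithm for random matrices. Preprint.

Bao, Z., Pan, G., Yang, Y. and Zhou, W. Detecting linear and nonlinear dependence for a large number of random variables. Manuscript.

Basu, R. and Bhattacharjee, S. (2024). Limit theorems for extrema of Airy processes. Preprint.

Bierens, H. J. (1990). A consistent conditional moment test of functional form. *Econometrica* **58**.

Bloemendal, A., Erdős, L., Knowles, A., Yau, H.-T. and Yin, J. (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.* **19**.

Bordenave, C., Lugosi, G. and Zhivotovskiy, N. (2020). Noise sensitivity of the top eigenvector of a Wigner matrix. *Probab. Theory Related Fields* **177**.

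Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41**.

Davies, R. B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika* **64**.

Dębicki, K. (2006). Some properties of generalized Pickands constants. *Theory Probab. Appl.* **50**.

Dieker, A. B. and Yakir, B. (2014). On asymptotic constants in the theory of extremes for Gaussian processes. *Bernoulli* **20**.

Erdős, L., Yau, H.-T. and Yin, J. (2012). Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.* **229**.

Haagerup, U. and Thorbjørnsen, S. (2003). Random matrices with complex Gaussian entries. *Expo. Math.* **21**.

Huang, J. and Zhang, L. (2024). A convergence framework for Airy$_\beta$ line ensemble via pole evolution. Preprint.

Johansson, K. (2000). Shape fluctuations and random matrices. *Comm. Math. Phys.* **209**.

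Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.* **29**.

Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. *Probab. Theory Related Fields* **169**.

König, W. and O'Connell, N. (2001). Eigenvalues of the Laguerre process as non-colliding squared Bessel processes. *Electron. Commun. Probab.* **6**.

Loubaton, P. and Rosuel, A. (2021). Properties of linear spectral statistics of frequency-smoothed estimated spectral coherence matrix of high-dimensional Gaussian time series. arXiv:2111.08047.

Ma, R., Fan, Z. and Misiakiewicz, T. (2026). Tracy-Widom-Airy statistics at each spectral edge for sample covariance matrices with non-linear data. arXiv:2612.21535.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd edition. Springer.

Paquette, E. and Zeitouni, O. (2017). Extremal eigenvalue correlations in the GUE minor process and a law of fractional logarithm. *Ann. Probab.* **45**.

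Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.* **145**.

Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* **54**.

Sodin, S. (2015). A limit theorem at the spectral edge for corners of time-dependent Wigner matrices. *Int. Math. Res. Not.*

Tracy, C. A. and Widom, H. (2004). Differential equations for Dyson processes. *Comm. Math. Phys.* **252**.

## 6 Appendix

Except in the proof of Theorem 4, we assume $H_0$ and, by transposition, $p\le n$. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. Polynomially many such events, with uniform bounds, hold simultaneously. The Frobenius norm is $\|\cdot\|_F$.

### 6.1 Correlations between frequencies

**Lemma 1.** *Assume (**b**).*

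(i) *For every $a>0$, $|\rho(s,t)|$ is bounded away from one on $\{|s|,|t|,|s-t|\ge a\}$. Hence so is $|\Phi(s,t)|=|\rho(s,-t)|$ for $s,t\ge a$.*

(ii) *On $[a,\infty)$, $\kappa$ is uniformly continuous and $\kappa\asymp1$. Also $|\Phi(x,t)|\to R(t)$ uniformly as $x\to0$.*

(iii) *Let $N_x=Z_{t+x}-\rho(t+x,t)Z_t$. As $x,y\to0$, uniformly in $t\ge a$,*

$$2\,\mathrm{Re}\,EN_x\bar N_y=\kappa(t)\big[\sigma^2(x)+\sigma^2(y)-\sigma^2(x-y)\big]+o\big(\sigma^2(x)+\sigma^2(y)\big).$$

*In particular, $1-|\rho(s,t)|^2\asymp\sigma^2(s-t)$ for all $s,t\ge a$.*

*Proof.* Condition (**b**) gives $\mu_*=\sup_{|t|\ge a}|\mu(t)|<1$. If (i) fails, some limit in law $(U,V)$ of pairs $(e^{isX},e^{itX})$ satisfies $V=\lambda U+\lambda'$ with $\lambda\ne0$. Moreover $|EU\bar V|\le\mu_*$, and $|EU^l|\le\mu_*$ for all $l\ge1$. The first bound excludes $\lambda'=0$. So $U$ lies on two distinct circles and takes at most two values, which contradicts the second bound.

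Since $X$ is real and $\mathrm{Var}\,\mathrm{Re}(e^{i\vartheta}Z_t)\le(1+|\Phi(t,t)|)/2$ for every $\vartheta$, part (i) gives $\sup_{t\ge a}R(t)<1$. The map $t\mapsto Z_t$ is uniformly continuous into $L^2$. This proves the statements about $\kappa$.

The variable $N_x$ is the component of $Z_{t+x}$ orthogonal to $1$ and $e^{itX}$. Multiplication by $e^{-itX}$ is unitary and maps their span to that of $1$ and $Z_{-t}$. Therefore

$$EN_x\bar N_y=\frac{\sigma(x)\sigma(y)}{\sigma(t+x)\sigma(t+y)}\Big[\rho(x,y)-\Phi(x,t)\overline{\Phi(y,t)}\Big].$$

If $EX^2<\infty$, then $\sigma^2(x)\sim x^2\mathrm{Var}X$ and $Z_x-i\,\mathrm{sgn}(x)(X-EX)/\sqrt{\mathrm{Var}X}\to0$ in $L^2$. The bracket is then $\mathrm{sgn}(xy)(1-R^2(t))+o(1)$, as required.

If $EX^2=\infty$, Fatou's lemma gives $\sigma(x)/|x|\to\infty$. With an independent copy $Z_x'$ and any fixed $A$,

$$E|Z_x|\le E|Z_x-Z_x'|\le2A|x|/\sigma(x)+2P(|X|>A)^{1/2}.$$

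Thus $E|Z_x|\to0$, and $\Phi(x,t)\to0$ uniformly. Now write

$$e^{ixX}-e^{iyX}=\sigma(x-y)e^{iyX}Z_{x-y}+(\mu(x-y)-1)e^{iyX}.$$

The two terms have standard deviations $(1+o(1))\sigma(x-y)$ and $o(\sigma(y))$. Since $\sigma(x-y)\le\sigma(x)+\sigma(y)$, polarization gives (iii). ∎

### 6.2 Comparison with Gaussian matrices

**Proposition 1.** *Assume (**a**) and (**b**), and let $0<\delta<1/3$. Let $\mathcal T\subset[a,\infty)$ have polynomially many elements. Partition it into blocks, possibly only one, so that $\sigma^2(s-t)\ge n^{-1/3+\delta}$ for $s,t$ in different blocks.*

*Let $(\Gamma_t)$ be a centered complex Gaussian family with $E\Gamma_s\Gamma_t=0$, and with $E\Gamma_s\bar\Gamma_t$ equal to $\rho(s,t)$ within blocks and to zero across blocks. Fill $p\times n$ matrices $(\boldsymbol\Gamma_t)$ with independent copies of this family. Then, with $\epsilon_n=n^{-\delta/100}$ and uniformly in $(u_t)$,*

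$$P\big(T(\boldsymbol\Gamma_t)\le u_t-\epsilon_n\ \forall t\big)-o(1)\le P\big(T_n(t)\le u_t\ \forall t\big)\le P\big(T(\boldsymbol\Gamma_t)\le u_t+\epsilon_n\ \forall t\big)+o(1).$$

*Proof.* Put $\varepsilon=\delta/40$, $\psi=n^{-1/3+3\varepsilon}$, $\lambda_+=1+\sqrt{c_n}$, $\eta_0=n^{-2/3-2\varepsilon}$ and

$$\mathcal D=\{z:|\mathrm{Re}\,z-\lambda_+|\le n^{-2/3+\varepsilon},\ \eta_0\le|\mathrm{Im}\,z|\le n^{-2/3}\}.$$

For a $p\times n$ matrix $\mathbf A$ let

$$H=\frac1{\sqrt n}\begin{pmatrix}0&\mathbf A\\\mathbf A^*&0\end{pmatrix},\qquad G(z)=(H-z)^{-1},\qquad \mathbf M=-c_n^{-1/2}P_1-P_2,$$

where $P_1,P_2$ project on the first $p$ and the last $n$ coordinates. The indices $j$ and $k$ run over these two groups. Let $\mathbf e_1,\mathbf e_2$ be the constant unit vectors on the two groups, and let $\lambda_1=\|H\|$.

**Step 1: the local law.** Suppose $\mathbf A$ has independent centered complex entries of variance one, with uniformly bounded moments of every order. We use Theorems 2.4 and 2.10 of Bloemendal et al. (2014). They give the following bounds w.o.p., up to an arbitrarily small power of $n$. First, $|\lambda_1-\lambda_+|\lesssim n^{-2/3}$. Second, for deterministic unit vectors, the bilinear forms of the resolvents of $\mathbf A\mathbf A^*/n$ and $\mathbf A^*\mathbf A/n$ differ from their Marčenko–Pastur values by at most $\sqrt{\mathrm{Im}\,m/(n\eta)}+1/(n\eta)$. Here $m$ is the corresponding Stieltjes transform and $\eta$ is the imaginary part of the spectral parameter.

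The diagonal blocks of $G(z)$ are $z$ times these resolvents at $z^2$. On $\mathcal D$ their Marčenko–Pastur values equal $\mathbf M+O(|z-\lambda_+|^{1/2})$. For the other entries use

$$G_{jk}=-G_{kk}\sum_{j'}G^{(k)}_{jj'}H_{j'k},$$

where $G^{(k)}$ is the resolvent of the minor without index $k$. The sum has conditional variance at most $\mathrm{Im}\,G^{(k)}_{jj}/(n\,\mathrm{Im}\,z)$, and its higher moments obey the matching bounds. Finally,

$$|\mathbf e_1^*G\mathbf e_2|^2\le\mathrm{Im}(\mathbf e_2^*G\mathbf e_2)/\mathrm{Im}\,z.$$

Hence w.o.p., for all $z\in\mathcal D$,

$$|\lambda_1-\lambda_+|\le\tfrac14n^{-2/3+\varepsilon},\qquad \max_{i,i'}|(G-\mathbf M)_{ii'}|\le\psi,\qquad \big\|(\mathbf e_i^*G\mathbf e_{i'})_{i,i'\le2}\big\|\le n^{1/5}.\tag{6.1}$$

We also need a perturbation bound. Let $V$ be Hermitian with $\|V\|\le n^{-1/2+\varepsilon}$, supported on the span of $\mathbf e_1,\mathbf e_2$ or of two coordinate vectors. The compression $B$ of $G$ to that plane changes to $B(1+\xi VB)^{-1}$ along $H+\xi V$, $0\le\xi\le1$. Its norm therefore stays below $2n^{1/5}$. A top unit eigenvector $\mathbf w$ then satisfies $|\mathbf w^*V\mathbf w|\le2\|V\|n^{-2/3}n^{1/5}$, as long as $\lambda_1+in^{-2/3}\in\mathcal D$. Integrating in $\xi$, with a continuity argument, gives

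$$|\lambda_1(H+V)-\lambda_1(H)|\le n^{-9/10}.\tag{6.2}$$

By Hoeffding's inequality, $|\hat\mu-\mu|\le n^{-1}\log n$ on $\mathcal T$ w.o.p. So (6.2) gives $\max_{\mathcal T}|T_n(t)-T(\mathbf Z_t)|\le n^{-1/5}$, and we may work with $\mathbf Z_t$.

**Step 2: a soft maximum.** Let $\beta=n^{2/3+\varepsilon}$. For a family $(H_t)$ define

$$\mathcal Z=\sum_{t\in\mathcal T}\mathrm{tr}\exp\big(\beta(H_t-\lambda_+-\tau_nu_t/\sqrt n)\big),\qquad \mathcal F=\phi\big(\log\mathcal Z-\log(|\mathcal T|(n+p))\big).$$

Here $\phi$ is a fixed smooth decreasing function, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. Then $\mathcal F$ lies between the indicators of the events with thresholds $(u_t)$ and $(u_t+Cn^{-\varepsilon}\log n)$. It suffices to show that $E\mathcal F$ differs by $o(1)$ between $(\mathbf Z_t)$ and $(\boldsymbol\Gamma_t)$. Write $w_t$ for the $t$-th summand of $\mathcal Z$ divided by $\mathcal Z$, so that $\sum_t w_t=1$.

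Let $\chi$ be a smooth function on $\mathbb C$, equal to one near $(-\infty,0]$ and supported in $\{\mathrm{Re}\,\zeta\le1,|\mathrm{Im}\,\zeta|\le1\}$. Choose it almost analytic, with $|\bar\partial\chi|\le C|\mathrm{Im}\,\zeta|^D$ for a large fixed $D$. Define the complex measure

$$\nu_H(dz)=-\frac{\beta e^{\beta z}}{\pi\,\mathrm{tr}\,e^{\beta H}}\,\bar\partial_z\big[\chi(\beta(z-\lambda_1))\big]\,d^2z.$$

The formulas of Cauchy and Green give $\int d\nu_H=0$ and

$$\frac{d^l}{d\xi^l}\mathrm{tr}\,e^{\beta(H+\xi V)}\Big|_{\xi=0}=(-1)^l(l-1)!\;\mathrm{tr}\,e^{\beta H}\int\mathrm{tr}(GV)^l\,d\nu_H.\tag{6.3}$$

Mixed derivatives follow by polarization. The substitution $\zeta=\beta(z-\lambda_1)$ shows that $\nu_H$ has total variation at most $C$. If $|\lambda_1-\lambda_+|\le\frac12n^{-2/3+\varepsilon}$, a point of its support outside $\mathcal D$ has $\mathrm{Re}\,\zeta<-n^\varepsilon$ or $|\mathrm{Im}\,\zeta|<n^{-\varepsilon}$. Consequently

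$$\int_{\mathcal D^c}(1+|\mathrm{Im}\,z|^{-4})\,d|\nu_H|\le n^{-10}.$$

Thus, in integrals against $\nu_H$, we may subtract a constant and then restrict to $\mathcal D$. Derivatives of $\mathcal F$ of fixed order are deterministically bounded by powers of $n$, so the exceptional events below are negligible.

**Step 3: Gaussian replacement.** In this step powers of $\log n$ are suppressed. Let $(\Gamma^0_t)$ be Gaussian with the same $\rho$ and $\Phi$ as $(Z_t)$. Independently at each matrix position, use a copy of $(Z_t)$ with probability $\theta$, and a copy of $(\Gamma_t^0)$ otherwise. Then

$$\frac d{d\theta}E\mathcal F=\sum_{j,k}E\big[\mathcal F_{jk}(Z)-\mathcal F_{jk}(\Gamma^0)\big].$$

Here $\mathcal F_{jk}(\zeta)$ has the family $\zeta=(\zeta_t)$ at position $(j,k)$, and $Z,\Gamma^0$ are fresh copies.

All entries have modulus at most $\log n$ w.o.p. By (6.2) and the resolvent identity, the first two bounds of (6.1) persist, with doubled constants, when one position is changed within this range. The direction $\zeta$ corresponds to $V_t=n^{-1/2}(\zeta_te_je_k^*+\bar\zeta_te_ke_j^*)$. Replacing $G$ by the constant $\mathbf M$ in (6.3) shows that every derivative of $\mathcal Z$ of order $1\le l\le4$ in such directions is $O(\psi n^{-l/2}\mathcal Z)$.

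Expand $\mathcal F_{jk}$ at $\zeta=0$. The terms of order at most two cancel in expectation. The fourth-order remainders sum to $O(\psi)$. At the same cost, each third derivative may be evaluated at the interpolating matrices themselves. Its terms containing at least two derivatives of $\mathcal Z$ as factors sum to $O(n^{1/2}\psi^2)$.

For the remaining term, expansion around $\mathbf M$ gives

$$\mathrm{tr}(GV_t)^3=3c_n^{-1/2}n^{-3/2}|\zeta_t|^2(\zeta_tG_{kj}+\bar\zeta_tG_{jk})+O(n^{-3/2}\psi^2).$$

The moment $E|\zeta_t|^2\zeta_t$ does not depend on $(j,k)$. By (6.1), $\sum_{j,k}G_{jk}$ and $\sum_{j,k}G_{kj}$ are $O(n^{6/5})$. Altogether,

$$\frac{d}{d\theta}E\mathcal F=O(\psi+n^{1/2}\psi^2+n^{-3/10})=o(1).$$

**Step 4: two resolvents.** Let $H,H'$ be built from independent copies of any centered complex Gaussian pair $(\Gamma,\Gamma')$ with unit variances. Put $r=E\Gamma\bar\Gamma'$ and $\gamma=1-|r|$, and suppose $\gamma\gtrsim n^{-1/3+\delta}$. Define $2\times2$ matrices by

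$$\Theta_{il}(z,z')=\frac1n\mathrm{tr}\,P_iG(z)P_lG'(z'),\qquad \Theta^0=\begin{pmatrix}1&-r\\-\bar r&1\end{pmatrix}^{-1}.$$

We claim that w.o.p.

$$\sup_{z,z'\in\mathcal D}\|\Theta-\Theta^0\|\le n^{-1/3+10\varepsilon}\gamma^{-2}.\tag{6.4}$$

We use Meyer's inequality (Nualart (2006), Section 1.5). For a standard Gaussian vector $\mathbf g$, a smooth vector field $U$ and $m>1$, it states that

$$\|\mathbf g\cdot U-\mathrm{div}\,U\|_{L^m}\le C_m\big\||U|+\|\nabla U\|_F\big\|_{L^m},$$

with $C_m$ independent of the dimension.

Fix $z,z'$. Let $A=GP_lG'$, $m_i=n^{-1}\mathrm{tr}P_iG$ and $m_i'=n^{-1}\mathrm{tr}P_iG'$. Since $HG=I+zG$,

$$z\Theta_{1l}+\delta_{1l}m_1'=n^{-3/2}\sum_{j,k}\Gamma_{jk}A_{kj}.$$

Write the right side as $\mathbf g\cdot U$, using four real Gaussians at each position. Then

$$\mathrm{div}\,U=-\frac1{n^2}\sum_{j,k}\big[G_{kk}A_{jj}+rA_{kk}G'_{jj}+E(\Gamma^2)G_{kj}A_{kj}+E(\Gamma\Gamma')A_{kj}G'_{kj}\big].$$

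The contribution of the last two terms, and also $|U|$ and $\|\nabla U\|_F$, are bounded by a constant times

$$\mathcal B=\|A\|_F\big(n^{-3/2}+n^{-2}\|G\|_F+n^{-2}\|G'\|_F\big).$$

The same calculation for the second group of coordinates yields the system

$$(z+m_2)\Theta_{1l}+rm_1'\Theta_{2l}+\delta_{1l}m_1'=\mathcal E_{1l},$$

$$(z+m_1)\Theta_{2l}+\bar rm_2'\Theta_{1l}+\delta_{2l}m_2'=\mathcal E_{2l},$$

with $\|\mathcal E_{il}\|_{L^m}\le C_m\|\mathcal B\|_{L^m}$. By (6.1), up to $O(\psi)$ we have $z=\lambda_+$, $m_1=m_1'=-\sqrt{c_n}$ and $m_2=m_2'=-1$. With these values and $\mathcal E=0$, the solution is $\Theta^0$, whose norm is $1/\gamma$.

Let $\Xi$ be the maximum of $\|\Theta-\Theta^0\|$ over the four pairs in $\{z,\bar z\}\times\{z',\bar z'\}$. Taking both imaginary parts removes the constant $\Theta^0$, so

$$\|A\|_F^2=\frac{\mathrm{tr}(P_l\,\mathrm{Im}G\,P_l\,\mathrm{Im}G')}{\mathrm{Im}\,z\ \mathrm{Im}\,z'}\le\frac{n\Xi}{\eta_0^2}.$$

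Also $\|G\|_F^2+\|G'\|_F^2\le Cn\psi/\eta_0$ w.o.p. Hence $\mathcal B\le Cn^{3\varepsilon}\sqrt{\psi\Xi}$, and

$$\gamma\|\Xi\|_{L^m}\le C_m\Big(\psi/\gamma+\psi\|\Xi\|_{L^m}+n^{3\varepsilon}\sqrt{\psi\|\Xi\|_{L^m}}\Big).$$

Since $\psi=o(\gamma)$, this gives $\|\Xi\|_{L^m}\le C_mn^{6\varepsilon}\psi\gamma^{-2}$. Markov's inequality and a polynomial net in $\mathcal D^2$ prove (6.4).

**Step 5: removing correlations.** Interpolate by $\sqrt{1-\theta}\,\boldsymbol\Gamma^0_t+\sqrt\theta\,\boldsymbol\Gamma_t$, with the two families independent. Write $s\not\sim t$ if $s$ and $t$ lie in different blocks. With Wirtinger derivatives in the entry $(j,k)$,

$$\frac d{d\theta}E\mathcal F=-\sum_{j,k}E\Big[\sum_{s\not\sim t}\rho(s,t)\partial_s\bar\partial_t\mathcal F+\mathrm{Re}\sum_{s,t}\Phi(s,t)\partial_s\partial_t\mathcal F\Big].$$

The transpose of $G_t$ is the resolvent of $\bar H_t$. By (6.3), the right side is therefore the expectation of a sum, with bounded coefficients, of the following terms:

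- $w_sw_t\iint\Theta_{21}\,d\nu_{H_s}d\nu_{H_t}$ for the pair $(H_s,H_t)$, with $s\not\sim t$;
- the same expression for the pair $(H_s,\bar H_t)$, with $s,t$ arbitrary;
- $w_t\int\Theta_{21}(z,z)\,d\nu_{H_t}$ for the pair $(H_t,\bar H_t)$.

By Lemma 1, every such pair has $\gamma\gtrsim\theta+n^{-1/3+\delta}$. Subtract $\Theta^0_{21}$ and apply (6.4). The total change in $E\mathcal F$ is at most

$$Cn^{-1/3+10\varepsilon}\int_0^1(\theta+n^{-1/3+\delta})^{-2}d\theta\le Cn^{10\varepsilon-\delta}\to0.\qquad∎$$

### 6.3 Estimates for complex Wishart matrices

Call a matrix *standard* if its entries are independent standard circular Gaussians. Let $\boldsymbol\Gamma$ be a standard $p\times n$ matrix. Let $T_1\ge\dots\ge T_p$ be its singular values, centered and scaled as in $T(\cdot)$, and put $N(y)=\#\{j:T_j>y\}$. The law of $T_1$ tends to $F_2$ (Johansson (2000)).

Let $\varphi_l$ be the orthonormal Laguerre functions of parameter $n-p$, signed to be positive near infinity. The eigenvalues of $\boldsymbol\Gamma\boldsymbol\Gamma^*$ are determinantal with kernel $\sum_{l<p}\varphi_l(x)\varphi_l(y)$. Consequently, for $f_1,f_2\ge0$,

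$$E\sum_{i\ne j}f_1(T_i)f_2(T_j)\le E\sum_if_1(T_i)\,E\sum_jf_2(T_j),\qquad 1-e^{-EN(y)}\le P(T_1>y)\le EN(y).\tag{6.5}$$

Let $\tilde{\boldsymbol\Gamma}=r\boldsymbol\Gamma+\sqrt{1-r^2}\,\boldsymbol\Gamma'$, where $0\le r\le1$ and $\boldsymbol\Gamma'$ is an independent standard matrix. The extended Laguerre kernel (König and O'Connell (2001), Tracy and Widom (2004)) gives, for bounded real $f$,

$$\mathrm{Cov}\big(\mathrm{tr}f(\boldsymbol\Gamma\boldsymbol\Gamma^*),\mathrm{tr}f(\tilde{\boldsymbol\Gamma}\tilde{\boldsymbol\Gamma}^*)\big)=\sum_{k<p\le l}r^{2(l-k)}\langle f\varphi_k,\varphi_l\rangle^2.\tag{6.6}$$

In this and the next subsection, $u=u_n$ satisfies $\frac17\log n\le\frac43u^{3/2}=O(\log n)$. We write

$$q=q(u),\qquad W_j=2\sqrt u\,(T_j-u).$$

**Lemma 2.** (i) *If $y\to\infty$ and $y\le2\log n$, then $P(T_1>y)\sim EN(y)\sim q(y)$.*

(ii) *$E\sum_j(1+W_j^2)^{-1}\to0$.*

(iii) *Uniformly in $r$,*

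$$P\big(T(\boldsymbol\Gamma)>u,\ T(\tilde{\boldsymbol\Gamma})>u\big)\le Cq\Big(n^{-1/20}+e^{-u(1-r^2)/(8\tau_n^2)}\Big).$$

*Proof.* (i) The density $\varrho=\sum_{l<p}\varphi_l^2$ satisfies $(x\varrho)'=-\sqrt{np}\,\varphi_p\varphi_{p-1}$; see Haagerup and Thorbjørnsen (2003), Section 6. Let $x_\pm=(\sqrt n\pm\sqrt p)^2$. For $l=p,p-1$, Laguerre's equation for $w=\sqrt x\,\varphi_l$ reads

$$\frac{d^2w}{dx^2}=\frac{(x-x_+)(x-x_-)\mp2x-1}{4x^2}\,w.$$

Set $x=x_++2\tau_n\sqrt{x_+}\,y$. Then $w''=V(y)w$, where $V=y+O(n^{-1/3}y^2)$ and $V\ge1/2$ on $[1,\infty)$. Since $w$ vanishes at infinity, it is positive on this range and $w'\le-w/2$.

Integrate the derivative of the Wronskian of $w$ and $\mathrm{Ai}$ from infinity. Since $w$ decreases,

$$\Big|\Big(\log\frac w{\mathrm{Ai}}\Big)'(y)\Big|\le\frac1{\mathrm{Ai}(y)}\int_y^\infty|V(s)-s|\,\mathrm{Ai}(s)\,ds\le Cn^{-1/3}y^2.$$

So $w/\mathrm{Ai}$ is constant on $[1,3\log n]$ up to a factor $1+o(1)$. Beyond this interval $w$ decays at least exponentially. Integrating twice, we get

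$$EN(y)\sim C_n\int_y^\infty(s-y)\mathrm{Ai}^2(s)\,ds$$

uniformly on $[1,2\log n]$, for some constant $C_n$. The passage between singular values and their squares shifts $y$ by only $O(n^{-2/3}y^2)$. Taking $y$ fixed and large, (6.5), the Tracy–Widom limit and (2.1) show that $C_n\to1$.

(ii) Let $g=p^{-1}\mathrm{tr}(\boldsymbol\Gamma\boldsymbol\Gamma^*/n-z)^{-1}$, with $z=\lambda_+^2+i\eta$ and $\eta=n^{-2/3}$. Integration by parts in the eigenvalue density gives

$$E[c_nzg^2+(z+c_n-1)g+1]=0.$$

Both roots of this quadratic have imaginary part $O(\sqrt\eta)$. By (6.6) with $r=1$ and Bessel's inequality, $E|g-Eg|^2\le\mathrm{Im}\,Eg/(p\eta)$. Hence

$$(\mathrm{Im}\,Eg-C\sqrt\eta)_+^2\le\mathrm{Im}\,Eg/(p\eta),$$

so that $p\eta\,\mathrm{Im}\,Eg\le C$. It follows that $E\sum_{T_j\le u/2}(1+T_j^2)^{-1}\le C$. For these indices, $W_j^2\ge2u(1+T_j^2)$. The sum in (ii) thus has mean at most $C/u+EN(u/2)\to0$.

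(iii) Apply (6.6) to the count $N=N(u)$, and split the sum at $l=p+D$, where $D=\lfloor u/(8\tau_n^2)\rfloor$. Use Cauchy–Schwarz below this index and Bessel's inequality above it. This gives

$$EN\tilde N\le EN\,(EN^++r^{2D}),$$

where $N^+$ counts the singular values of a standard $(p+D)\times(n+D)$ matrix above the same unscaled level. The edge of that matrix exceeds $\sqrt n+\sqrt p$ by at most $4\tau_n^3D\le\tau_nu/2$. By (i), $EN^+\le Cq(u/2)\le Cn^{-1/20}$. ∎

### 6.4 High excursions of the largest singular value

Let $\boldsymbol\Gamma,\boldsymbol\Gamma'$ be independent standard matrices. Regard $\mathbf g=\sqrt2\,\boldsymbol\Gamma$ and $\mathbf g'=\sqrt2\,\boldsymbol\Gamma'$ as standard vectors in $\mathbb R^{2np}$. If $\mathbf l_j,\mathbf r_j$ are the singular vectors of $\boldsymbol\Gamma$, then

$$\nabla W_j=\omega\,\mathbf l_j\mathbf r_j^*,\qquad \omega=\sqrt{2u}/\tau_n.$$

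These gradients are orthogonal and have length $\omega$.

Put $\mathbf g_\vartheta=\mathbf g\cos\vartheta+\mathbf g'\sin\vartheta$, and let $W_j(\vartheta)$ be the corresponding values of $W_j$. For each $\vartheta$, the vectors $\mathbf g_\vartheta$ and $\dot{\mathbf g}_\vartheta$ are independent and standard. Integration in $\vartheta$ gives the Maurey–Pisier inequality: for Lipschitz $F$ and $m\ge1$,

$$E\sup_{0\le\vartheta\le\vartheta_0}|F(\mathbf g_\vartheta)-F(\mathbf g)|^m\le C_m\vartheta_0^m\,E|\nabla F|^m.\tag{6.7}$$

**Lemma 3.** *Let $0\le\omega\vartheta_n=O(1)$ and $\mathcal N=\sqrt2\,\mathrm{Re}(\mathbf l_1^*\boldsymbol\Gamma'\mathbf r_1)$. For fixed $A_0$, conditionally on $W_1(0)>-A_0$,*

$$W_1(\vartheta_n)-W_1(0)-\omega\vartheta_n\mathcal N+\tfrac12\omega^2\vartheta_n^2\to0\quad\text{in probability.}$$

*Proof.* For $f\in C_c^\infty(\mathbb R)$ let $\xi_f=\sum_jf(W_j)$. This is a smooth function of $\mathbf g$. Lemma 2(i) and (6.5) give

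$$E\xi_f=q\int fe^{-w}dw+o(q),\qquad E\xi_f^2=q\int f^2e^{-w}dw+o(q).\tag{6.8}$$

The second derivative formula for the trace of a function of a Hermitian matrix gives

$$\nabla^2\xi_f=\sum_{j\le p}f''(W_j)\nabla W_j\otimes\nabla W_j+Q_f,\qquad \|Q_f\|_F^2\le4\omega^4\sum_{i\ne j}\Big(\frac{f'(W_i)-f'(W_j)}{W_i-W_j}\Big)^2.$$

The last sum runs over all $n+p$ eigenvalues of $H$, rescaled in the same way as $W_1,\dots,W_p$. It is at most

$$C\sum_{i\ne j}\mathbf 1(W_i\in\mathrm{supp}f)(1+W_j^2)^{-1}.$$

The $n$ nonpositive eigenvalues have $|W_j|\gtrsim n^{2/3}$. So (6.5) and Lemma 2(ii) yield

$$E\|Q_f\|_F^2=o(\omega^4q).\tag{6.9}$$

Let $\mathcal L=\Delta-\mathbf g\cdot\nabla$ and $k=f''-f'$. Integration by parts shows that

$$J:=\int(f'')^2e^{-w}dw=\int k^2e^{-w}dw=-\int f'k'e^{-w}dw.$$

Bochner's identity states that $E(\mathcal L\xi)^2=E\|\nabla^2\xi\|_F^2+E|\nabla\xi|^2$. Together with (6.8) and (6.9), it gives

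$$E(\mathcal L\xi_f)^2=\omega^4q\,(J+o(1)).$$

Moreover $E\xi_k^2=q(J+o(1))$ and

$$E[\xi_k\mathcal L\xi_f]=-\omega^2E\xi_{f'k'}=\omega^2q\,(J+o(1)).$$

Expanding the square, we obtain

$$E(\mathcal L\xi_f-\omega^2\xi_k)^2=o(\omega^4q).\tag{6.10}$$

Now fix a large $A$. Choose $f$ supported in $(-2A,2A)$, with $f(w)=w$ on $[-A,A]$. On the open set $\mathcal G=\{|W_1|<A,\ W_2<-2A\}$ we have $\xi_f=W_1$, $\xi_k=-1$ and $\nabla^2\xi_f=Q_f$. Along the rotation,

$$\frac{d^2}{d\vartheta^2}\xi_f(\mathbf g_\vartheta)=\mathcal L\xi_f+\big[\nabla^2\xi_f(\dot{\mathbf g}_\vartheta,\dot{\mathbf g}_\vartheta)-\Delta\xi_f\big].$$

Given $\mathbf g_\vartheta$, the bracket has second moment $2\|\nabla^2\xi_f\|_F^2$. By (6.9) and (6.10), the variable

$$\mathcal R=\vartheta_n\int_0^{\vartheta_n}|\ddot W_1+\omega^2|\,\mathbf 1(\mathbf g_\vartheta\in\mathcal G)\,d\vartheta$$

satisfies $E\mathcal R^2=o(q)$. The conditioning event has probability asymptotic to $e^{A_0}q$. Hence $\mathcal R\to0$ in conditional probability.

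Until the path leaves $\mathcal G$, Taylor's formula gives

$$\big|W_1(\vartheta)-W_1(0)-\omega\vartheta\mathcal N+\tfrac12\omega^2\vartheta^2\big|\le\mathcal R.$$

By (6.5), $P(W_2>-2A-1)=O(q^2)$. Applying (6.7) to a Lipschitz cutoff of $W_2$ shows that $W_2(\vartheta)\ge-2A$ for some $\vartheta\le\vartheta_n$ with probability $O(q^2)$. Otherwise, the path can fail to stay in $\mathcal G$ only if $|W_1(0)|+C|\mathcal N|+C+\mathcal R\ge A$. Under the conditioning, $W_1(0)$ is tight and $\mathcal N$ is standard normal. Letting $n\to\infty$ and then $A\to\infty$ finishes the proof. ∎

**Proposition 2.** *Assume (**a**)–(**c**), and put $h=h(\tau_n^2/u)$. Let $I\subset[a,\infty)$ be an interval with left endpoint $t_0$, with $|I|/h\to\infty$ and $|I|\le2n^{1/25}h$. Let $I'$ be an equally spaced grid across $I$, starting at $t_0$, of mesh $o(h)$. For the Gaussian family of Proposition 1 with the single block $I'$, uniformly in $t_0$,*

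$$P\Big(\max_{t\in I'}T(\boldsymbol\Gamma_t)>u\Big)\sim\mathcal H_\alpha\,\kappa(t_0)^{1/\alpha}\,\frac{|I|}h\,q.$$

*Proof.* Fix $0<d<1$. Choose $\ell\sim h\kappa(t_0)^{-1/\alpha}$ such that $d\ell$ is a multiple of the mesh. Put

$$L=|I|/\ell,\qquad U(s)=2\sqrt u\,\big(T(\boldsymbol\Gamma_{t_0+s\ell})-u\big).$$

The limits below hold along every sequence of base points, and so hold uniformly.

**Finitely many points.** Take a base point $t\in I'$ and fixed nonzero offsets $s_i\in d\mathbb Z$. Write $\rho(t+s_i\ell,t)=e^{i\phi_i}\cos\vartheta_i$, where $\phi_i\to0$. Gaussian regression gives

$$e^{-i\phi_i}\boldsymbol\Gamma_{t+s_i\ell}=\boldsymbol\Gamma_t\cos\vartheta_i+\boldsymbol\Gamma^{(i)}\sin\vartheta_i,$$

where the $\boldsymbol\Gamma^{(i)}$ are standard and jointly independent of $\boldsymbol\Gamma_t$. The phase does not affect singular values.

Since $\omega^2=2/\sigma^2(h)$, Lemma 1(iii) and (**c**) give $\frac12\omega^2\vartheta_i^2\to|s_i|^\alpha$. The variables $\omega\vartheta_i\mathcal N_i$ of Lemma 3 are jointly Gaussian and independent of $\boldsymbol\Gamma_t$. By Lemma 1(iii) again, their covariances tend to

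$$|s_i|^\alpha+|s_j|^\alpha-|s_i-s_j|^\alpha.$$

Apply Lemmas 3 and 2(i). Under the measure $q^{-1}P$ restricted to $\{U(s)>-A\}$, the pair $\big(U(s),(U(s+s_i)-U(s))_i\big)$ converges weakly to the product of $e^{-w}dw$ on $(-A,\infty)$ and the law of $(Y(s_i))_i$.

The same statement at the base point $s+s_i$ shows that $q^{-1}P(U(s)\le-A,\ U(s+s_i)>0)$ vanishes as $n\to\infty$ and then $A\to\infty$. Hence, for every finite $J\subset d\mathbb Z$ containing zero,

$$q^{-1}P\Big(\max_{s+J}U>0\Big)\to\int_{\mathbb R}e^{-w}P\Big(w+\max_JY>0\Big)dw=E\max_Je^Y.\tag{6.11}$$

**The lattice.** By Lemma 2(iii), Lemma 1 and Potter's bounds for regularly varying functions, there is $c_1>0$ with

$$P(U(s)>0,\ U(s')>0)\le Cq\big(n^{-1/20}+e^{-c_1|s-s'|^{\alpha/2}}\big),\qquad s,s'\in[0,L].$$

Cut $d\mathbb Z\cap[0,L]$ into segments of fixed length $S\in d\mathbb N$. The sum of these bounds over pairs in different segments is at most $C_dqL(S^{-1}+Ln^{-1/20})$, and $Ln^{-1/20}\to0$. Apply Bonferroni's inequalities and (6.11), and then let $S\to\infty$. This gives

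$$P\Big(\max_{d\mathbb Z\cap[0,L]}U>0\Big)=qL\,(\mathcal H^d_\alpha+o(1)).\tag{6.12}$$

For the threshold $-\eta$ in place of zero, the right side is multiplied by $e^\eta$.

**The fine grid.** Let $\phi$ be Lipschitz, equal to zero below $-\eta$ and to one above zero. Take $m=8/\alpha$. For $|s-s'|\le1$, (6.7) and Potter's bounds give

$$E|\phi(U(s))-\phi(U(s'))|^m\le C_\eta q|s-s'|^2.$$

Dyadic chaining then yields

$$P\Big(U(s)\le-\eta,\ \max_{[s,s+d]}U>0\Big)\le C_\eta qd^2,$$

where the maximum is over grid points. Sum this over $s\in d\mathbb Z\cap[0,L]$ and use (6.12). Every limit point of $(qL)^{-1}P(\max U>0)$ lies between $\mathcal H_\alpha^d$ and $e^\eta\mathcal H_\alpha^d+C_\eta d$. Let $d\to0$ and then $\eta\to0$. ∎

### 6.5 Proofs of the theorems

**Proof of Theorem 1.** We may take $\delta<1/3$. Apply Proposition 1 with one frequency in each block. The Gaussian probabilities are $\prod_iF_n(u_i\pm\epsilon_n)$, where $F_n$ is the distribution function of $T_1$.

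By the Tracy–Widom limit and Lemma 2(i), $1-F_n(u\pm\epsilon_n)\sim1-F_2(u)$ uniformly for $u\le\log n$. For larger $u$, both tails are $o(n^{-K})$. Finally, a uniform relative change of $o(1)$ in numbers $\pi_i\in[0,1]$ changes $\prod_i(1-\pi_i)$ by $o(1)$, because $\sum_i\pi_i\prod_{j\ne i}(1-\pi_j)\le1$. This proves the first assertion.

For the second, use a single block. Lemma 1 and (6.7) give

$$E|T(\boldsymbol\Gamma_{s_n})-T(\boldsymbol\Gamma_{t_n})|^2\le C\sigma^2(s_n-t_n)/\tau_n^2\to0.$$

By Proposition 1, the joint distribution function of $(T_n(s_n),T_n(t_n))$ tends to $F_2(\min(u_1,u_2))$. ∎

**Proof of Theorem 2.** Condition (**c**) and the truncation inequality for characteristic functions give $P(|X|>x)\le Cx^{-\alpha/2}$. Thus $\max_{j,k}|X_{jk}|\le n^{5/\alpha}$ with probability tending to one. Take a grid $\mathcal T$ in $[a,b_n]$ whose mesh is a sufficiently large negative power of $n$. With probability tending to one, $\hat\sigma$ is then bounded below on $[a,b_n]$, the function $T_n$ has a polynomial Lipschitz constant, and

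$$0\le M_n-\max_{\mathcal T}T_n\le n^{-1}.$$

Define $u$ by $\frac43u^{3/2}=\log\Lambda_n+y$. Since $h(\tau_n^2/v_n)=n^{-1/(3\alpha)+o(1)}$, we have $u\sim v_n$. In particular $u$ is in the range of Section 6.3. With $h=h(\tau_n^2/u)$, (3.1) gives

$$\mathcal H_\alpha\frac{q(u)}h\int_a^{b_n}\kappa(t)^{1/\alpha}dt\to e^{-y}.\tag{6.13}$$

This limit is unchanged if $u$ is shifted by a negative power of $n$.

Cut $[a,b_n]$ at grid points into alternating long and short intervals, of lengths asymptotic to $n^{1/25}h$ and $n^{1/50}h$. Cover the final remainder by short intervals. The short intervals have total length $o(b_n-a)$. Apply Proposition 1 to their union as a single block, and then use a union bound, Proposition 2 and (6.13). The probability that $T_n$ exceeds the level on this part of the grid tends to zero.

Points in different long intervals satisfy $\sigma^2(s-t)\ge n^{-1/3+\alpha/100}$, by Potter's bounds and (**b**). Apply Proposition 1 with the long intervals as blocks. The Gaussian blocks are independent. By Proposition 2, their exceedance probabilities $\pi_I$ tend to zero uniformly. By (6.13) and the uniform continuity of $\kappa$, $\sum_I\pi_I\to e^{-y}$. Therefore

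$$P(M_n\le u)=\prod_I(1-\pi_I)+o(1)\to\exp(-e^{-y}).$$

Now let $b_n=b$ and $a<b'<b$. Repeat the argument with different levels on $[a,b']$ and $[b',b]$. The two normalized maxima converge to independent Gumbel variables with locations $\log\pi_0$ and $\log(1-\pi_0)$, where

$$\pi_0=\int_a^{b'}\kappa^{1/\alpha}\Big/\int_a^b\kappa^{1/\alpha}.$$

The first is the larger with probability $\pi_0$. This proves the last assertion. ∎

**Proof of Theorem 3.** Let $t_i$ be the frequencies corresponding to fixed $s_1,\dots,s_m$. Apply Proposition 1 with one block. Symmetry of $X$ makes $\rho$ real, and Lemma 1(iii) gives

$$\rho(t_i,t_j)=e^{-2\tau_n^2|s_i-s_j|}+o(\tau_n^2).$$

Interpolate between the two circular Gaussian families with correlations $\rho(t_i,t_j)$ and $e^{-2\tau_n^2|s_i-s_j|}$. Their marginals agree, so only mixed derivatives in different matrices occur. Since $T$ is $\tau_n^{-1}$-Lipschitz, the expectation of a smooth compactly supported function of $(T(\boldsymbol\Gamma_{t_i}))_i$ changes by $o(\tau_n^2)\,O(\tau_n^{-2})=o(1)$.

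The second family is a stationary complex Ornstein–Uhlenbeck matrix, whose squared singular values form the stationary Laguerre process. In this scaling its top line converges to the Airy$_2$ process, by the case $\beta=2$ of the Laguerre limit theorem of Huang and Zhang (2024). ∎

**Proof of Theorem 4.** Apply Hoeffding's inequality to the $n$ independent columns on a fine polynomial grid. As above, $\max|X_{jk}|\le n^{5/\alpha}$ with probability tending to one, and $\mu$ is Hölder continuous. Hence, with probability tending to one,

$$\sup_{0\le t\le b_n+1}|\hat\mu(t)-\mu(t)|\le2n^{-1/2}\log n.$$

Regular variation gives $\hat h(v)/h(v)\to1$ uniformly for $n^{-2/5}\le v\le\tau_n^2$, and then $\hat\alpha\to\alpha$. Note that $\hat\alpha\le2$, because $\hat\sigma$ is subadditive. Since $\sigma(\hat h_0)\sim\tau_n$, we also have $\hat\Phi(\hat h_0,t)-\Phi(\hat h_0,t)\to0$ uniformly. Lemma 1(ii) now gives $\hat\kappa/\kappa\to1$ uniformly on $[a,b_n]$. With the continuity of $\mathcal H_\alpha$, this proves $\hat\Lambda_n/\Lambda_n\to1$.

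The size follows from Theorem 2. The critical value for $M_n$ is $(1+o_P(1))v_n$, which proves case 1.

In case 2, Silverstein and Choi (1995) show that the right edge of the limiting law is

$$\inf_{0<m<1/\max\mathrm{supp}\,\Pi}\Big\{\frac1m+c\int\frac{\lambda}{1-\lambda m}\,d\Pi(\lambda)\Big\}.$$

Expand the integrand in powers of $m$ and apply Jensen's inequality. The expression in braces is at least

$$\frac1m+\frac c{1-m}+cm\,\mathrm{Var}(\Pi).$$

The infimum of this over $0<m<1$ is strictly larger than $(1+\sqrt c)^2$. Passing from $\mathbf Z_t$ to $\hat{\mathbf Z}_t$ adds a rank-one matrix and multiplies by $1+o_P(1)$, so it preserves the limiting spectral distribution. Hence $T_n(t)\gtrsim n^{2/3}$ with probability tending to one, and case 1 applies. ∎
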